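# A Short Convergence Proof for Online Control of Opinion Dynamics, with Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paul, Cruz Juarez, Deshmukh and Savla proposed an algorithm that steers the opinions in a network while estimating the agents' susceptibilities. Their main result says that the opinions converge to the target and the parameter error settles at a minimum. We show that this result and the stability theorem behind it are false as printed, and we give a short proof of the same conclusion under corrected hypotheses. We assume an invertible row-stochastic mixing matrix, an upper bound on the susceptibilities, and their condition on the adaptation gain. For the printed algorithm with a positive mixing matrix, the conclusion holds on every run that completes all its cycles and takes infinitely many steps. Any other run misses the target unless it lands on it exactly. If the exit test uses the maximum norm and the control rates have a divergent sum, the conclusion holds on every run, without positivity. The proof needs one averaging inequality and one eigenvalue bound.

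## I. INTRODUCTION

This paper concerns a planner who wants to move the opinions in a social network to a common target without knowing how strongly each agent responds to intervention. Paul, Cruz Juarez, Deshmukh and Savla [1] proposed an algorithm for this task that works in cycles of exploration and exploitation. Their main result [1, Prop. 1] asserts that a combined state and parameter error converges. They derive it from a stability theorem [1, Thm. 2] and a Lyapunov analysis of the estimator [1, Lem. 1]. We know of no other proof.

The model descends from those of DeGroot [2], Friedkin and Johnsen [3], and Fontan et al. [4]. Its error evolves by a product of substochastic matrices. Proskurnikov et al. [5] obtain stability of such products from row-sum deficits that are repeatedly bounded away from zero. Ballotta et al. [6] study vanishing stubbornness, where scalar products like those below also appear. The estimator is the gradient law of adaptive control [7].

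We cannot prove the main result or the stability theorem as printed, because both have counterexamples. There are two causes. First, [1] takes an infinite product of numbers in $(0,1)$ to be zero, which fails for its own geometric control rates. Second, its algorithm leaves a cycle as soon as *one* agent is near the target, while its proof concludes that *all* agents are. We keep the conclusions and correct the hypotheses.

Several of our ingredients are known. The product bound (4) and the observation that the estimate eventually freezes are in [1]. Lemma 1 adapts the classical averaging argument for positive stochastic matrices [8], and Lemma 2 is the classical eigenvalue analysis of steepest descent [9]. All are proved below.

**Contributions.** (1) Under the assumptions in the abstract, we prove the convergence of the combined error (Theorem 2). The proof does not use persistency of excitation or a recursion for the combined error, and it also shows that all cycles end when the rates have a divergent sum. (2) For a positive mixing matrix, we determine exactly which input sequences satisfy the conclusion of the stability theorem (Theorem 1). (3) We show by examples that none of the added hypotheses can be dropped.

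Section II fixes the model and the claims. Sections III and IV treat the dynamics and the estimator, and Section V proves the main result. Section VI contains the examples, and Section VII concludes.

## II. PRELIMINARIES

**Opinion Dynamics.** There are $n$ agents, with initial opinions $x(0)\in[0,1]^n$ and target $\mathbf d=d\mathbf 1$, where $d\in[0,1]$. Agent $j$ has susceptibility $\theta_j>0$, also written $h_j$ in [1]. With $\Theta=\operatorname{diag}(\theta)$ and $U(t)=\operatorname{diag}(u(t))$, the input $u(t)$ acts by

$$x(t+1)=V\big[(I-\Theta U(t))x(t)+\Theta U(t)\mathbf d\big].\tag{1}$$

Throughout, $V=(v_{ij})$ is row-stochastic. Hence the error $e(t)=x(t)-\mathbf d$ satisfies $\|e(0)\|_\infty\le1$ and

$$e_i(t+1)=\sum_j v_{ij}\,\big(1-\theta_ju_j(t)\big)\,e_j(t).\tag{2}$$

An input is *admissible* if $0\le\theta_ju_j(t)\le1$ for all $j$. The *total cost* of an input sequence is $\sum_t\sum_j u_j(t)$. We write $\|\cdot\|$ for the Euclidean or spectral norm, and put

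$$v=\min_{i,j}v_{ij},\qquad \eta(t)=\min_j\theta_ju_j(t).$$

We call $V$ *positive* if $v>0$. In [1], $V=(\Lambda L+I-\Lambda)^{-1}(I-\Lambda)$, where $L$ is the Laplacian of a strongly connected graph and $\Lambda$ is diagonal. This matrix is invertible and positive whenever all $\lambda_{ii}\in(0,1)$. Indeed, for large $s$ we have $\Lambda L+I-\Lambda=s(I-B)$, where $B$ is nonnegative and irreducible with row sums below $1$, and $\sum_kB^k$ is then positive.

**Problem Statement.** We examine the following two claims. The notation in (C) is defined in Sections IV and V.

- **(S)** [1, Thm. 2]. If $0<\theta_ju_j(t)<1$ for all $j,t$, then $x(t)\to\mathbf d$ exponentially from every initial state.
- **(C)** [1, Prop. 1]. At the starting times $t_m$ of the cycles of Algorithm 1, we have $x(t_m)\to\mathbf d$, $R(t_m)\to R_{\min}$, and $\mathcal E_m\to\nu_\theta R_{\min}$.

We use the standard fact that, for $p_t\in[0,1)$, the product $\prod_t(1-p_t)$ is zero if and only if $\sum_tp_t=\infty$.

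## III. ANALYSIS OF SYSTEM DYNAMICS

One inequality expresses both the pull of the planner and the pull of the agent nearest the target.

**Lemma 1 (Averaging).** *For an admissible input,*

$$\|e(t+1)\|_\infty\le(1-\eta(t))\Big[(1-v)\|e(t)\|_\infty+v\min_j|e_j(t)|\Big].\tag{3}$$

*Proof.* By (2), $|e_i(t+1)|\le(1-\eta(t))\sum_jv_{ij}|e_j(t)|$. This average puts weight at least $v$ on the smallest $|e_j(t)|$. ∎

The bracket is at most $\|e(t)\|_\infty$. So under admissible inputs $\|e(t)\|_\infty$ is nonincreasing, and

$$\|e(t)\|_\infty\le\|e(0)\|_\infty\prod_{s<t}(1-\eta(s))\le\exp\Big(-\sum_{s<t}\eta(s)\Big).\tag{4}$$

The next theorem replaces (S). It is not needed for the main result.

**Theorem 1 (Stability of the target).**

*(a) For admissible inputs, $x(t)\to\mathbf d$ if $\sum_t\eta(t)=\infty$. The convergence is exponential if $\inf_t\eta(t)>0$.*

*(b) Let $V$ be positive, and fix an input sequence with $0\le\theta_ju_j(t)<1$. Put $q(t)=\max_i(V\Theta u(t))_i$ and $P(t)=\prod_{s<t}(1-q(s))$. Then $x(t)\to\mathbf d$ from every initial state if and only if the total cost is infinite. The convergence is exponential from every initial state if and only if $P(t)$ decays exponentially.*

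*Proof.* Part (a) follows from (4). Its second hypothesis is the one used in [1, Rem. 3].

For (b), fix $t$ and write $q_i=(V\Theta u)_i$. The nonnegative matrix $V(I-\Theta U)$ has row sums $1-q_i$. Since $v_{ij}\ge v\,v_{kj}$ for all $i,j,k$, we have $q_i\ge vq$ and $1-q\ge v(1-q_i)$. By Bernoulli's inequality,

$$\frac1{1-q_i}=1+\frac{q_i}{1-q_i}\ge1+v^2\frac{q}{1-q}\ge(1-q)^{-v^2}.$$

All row sums therefore lie between $1-q$ and $(1-q)^{v^2}$. Thus $\|e(t)\|_\infty\le P(t)^{v^2}$ for every initial state, while $\|e(t)\|_\infty\ge|c|P(t)$ when $e(0)=c\mathbf 1$. This proves the last assertion, and shows that convergence from every initial state is equivalent to $\sum_tq(t)=\infty$. Finally, $v\sum_j\theta_ju_j\le q\le\sum_j\theta_ju_j$, so this sum diverges exactly when the total cost does. ∎

## IV. PARAMETER ESTIMATION

Equation (1) can be written as $x(t+1)=Vx(t)+F_t\theta$, where $F_t=-VU(t)\operatorname{diag}(e(t))$. The estimator of [1], with gain $\psi>0$, is

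$$\hat\theta(t+1)=\hat\theta(t)+\psi F_t^\top\big(x(t+1)-Vx(t)-F_t\hat\theta(t)\big).\tag{5}$$

Its error is measured by $R(t)=\|\theta-\hat\theta(t)\|^2/(2\psi)$.

**Lemma 2 (Parameter error).** *Suppose that $\alpha^2I\preceq F_t^\top F_t\preceq\beta^2I$, with $\alpha\ge0$ and $\psi\beta^2<2$. Then the update (5) gives*

$$R(t+1)\le(1-\kappa)R(t),\qquad\kappa=\psi\alpha^2(2-\psi\beta^2)\ge0.$$

*Proof.* The update multiplies $\theta-\hat\theta$ by the symmetric matrix $I-\psi F_t^\top F_t$. Its eigenvalues have the form $1-\psi s$ with $s\in[\alpha^2,\beta^2]$, and

$$(1-\psi s)^2=1-\psi s(2-\psi s)\le1-\kappa.\qquad∎$$

For $\psi=1/\beta^2$ we get $\kappa=\alpha^2/\beta^2$, which is the rate in [1, Lem. 1]. The main proof needs only the case $\alpha=0$, which says that $R$ does not increase.

## V. ONLINE CONTROL ALGORITHM

As the algorithm of [1] requires, assume that $V$ is invertible, and let $\sigma>0$ be its smallest singular value. Fix $\delta_0,\alpha_{\min}>0$, $\gamma\in(0,1)$ and $c_\delta\in(0,\frac12]$, and set $\delta_m=(c_\delta\gamma)^m\delta_0$. We leave the rates $r(t)\in(0,1)$, the entrywise bound $\theta^{\max}\ge\theta$ and the exit test $g$ as parameters.

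> **Algorithm 1.** Start at $t=0$. For $m=0,1,2,\dots$:
>
> 1. Set $t_m=t$ and $\alpha_m=\sigma\delta_m/\|\theta^{\max}\|_\infty$.
> 2. *Exploration.* While $\min_j|e_j(t)|>\delta_m$ and $\alpha_m>\alpha_{\min}$: apply $u_j(t)=\alpha_m/(\sigma|e_j(t)|)$, update $\hat\theta$ by (5), and increase $t$ by one.
> 3. If exploration took at least one step, $\theta^{\max}$ may be replaced by any other upper bound on $\theta$.
> 4. *Exploitation.* While $g(e(t))\ge\gamma\delta_m$: apply $u_j(t)=r(t)/\theta_j^{\max}$, keep $\hat\theta$ fixed, and increase $t$ by one.

We consider two exit tests:

- the *printed test* $g(e)=\min_j|e_j|$, which is line 13 of the algorithm in [1];
- the *norm test* $g(e)=\|e\|_\infty$, which matches the bound used in the proof of [1, Prop. 1].

The algorithm printed in [1] uses the first test and $r(t)=ab^t$ with $a,b\in(0,1)$. Its bound $\theta^{\max}$ is the estimate plus the estimation error, which equals $\theta$. We let the outer loop run forever, as the limit in (C) requires.

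**Combined State and Parameter Errors.** For weights $\nu_\theta,\nu_x>0$, define as in [1]

$$\mathcal E_m=\nu_\theta R(t_m)+\nu_x\|e(t_m)\|^2,\qquad m_\star=\min\{m:\alpha_m\le\alpha_{\min}\},\qquad R_{\min}=R(t_{m_\star+1}).$$

**Theorem 2 (Convergence of combined error).** *Run Algorithm 1 with $V$ invertible and row-stochastic. Assume the gain condition of [1]: $\|F_t\|\le\beta$ during exploration, and $\psi\beta^2<2$.*

*(a) If $\sum_tr(t)=\infty$, then every cycle ends.*

*(b) If every cycle ends, then $m_\star$ is finite. No cycle $m\ge m_\star$ explores, and $R(t_m)=R_{\min}=\min_tR(t)$ for these $m$.*

*(c) Suppose that every cycle ends, and that either*

- *(i) $g$ is the norm test, or*
- *(ii) $g$ is the printed test, $V$ is positive, and $t_m\to\infty$.*

*Then $x(t_m)\to\mathbf d$ and $\mathcal E_m\to\nu_\theta R_{\min}$. Thus (C) holds.*

*Proof.* All inputs satisfy $0<\theta_ju_j<1$, because $\theta_ju_j\le\delta_m/|e_j|<1$ in exploration and $\theta_ju_j\le r(t)$ in exploitation. So $\|e(t)\|_\infty$ is nonincreasing and at most $1$ by Lemma 1, and $R(t)$ is nonincreasing by Lemma 2.

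(a) Suppose that a phase of cycle $m$ never ends. Its test keeps $\|e(t)\|_\infty\ge\gamma\delta_m$. But $\eta(t)\ge\alpha_m\min_j\theta_j/\sigma$ in exploration, and $\eta(t)=r(t)\min_j(\theta_j/\theta_j^{\max})$ in exploitation. In either case $\sum_t\eta(t)=\infty$, so $e(t)\to0$ by (4), a contradiction.

(b) Since $\alpha_m\le\sigma\delta_m/\|\theta\|_\infty\to0$, the index $m_\star$ is finite. A cycle with $\alpha_m\le\alpha_{\min}$ does not explore, so it leaves $\hat\theta$ and $\theta^{\max}$ unchanged and gives $\alpha_{m+1}<\alpha_m$. By induction, the nonincreasing sequence $R(t)$ is constant from time $t_{m_\star}$ on.

(c) Cycle $m$ ends only when $g(e(t_{m+1}))<\gamma\delta_m$, so $g(e(t_m))\to0$. In case (i) this says that $e(t_m)\to0$. In case (ii), let $\ell=\lim_t\|e(t)\|_\infty$. Apply (3) at $t=t_m$ and let $m\to\infty$ to get

$$\ell\le(1-v)\,\ell .$$

Hence $\ell=0$. In both cases (b) now gives $\mathcal E_m\to\nu_\theta R_{\min}$. ∎

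Parts (b) and (c) replace the Lyapunov difference identity, Weyl's inequalities, the re-entry into exploration and the recursion for $\mathcal E_m$ used in [1]. Part (a) has no counterpart there. Together, (a) and (c)(i) show that **with the norm test and any constant rate, (C) holds on every run**.

**Remark 1 (No convergent run is left out).** If cycle $m$ never ends, then later starting times are undefined and $\|e(t)\|_\infty\ge\gamma\delta_m$ forever. If every cycle ends but $t_m$ stays bounded, then the clock stops at a time $T$ with $g(e(T))=0$, and (C) holds exactly when $x(T)=\mathbf d$. So Theorem 2 decides (C) on every run with the norm test, and on every run with the printed test and positive $V$.

**Remark 2 (The gain condition).** During exploration, $F_t=-(\alpha_m/\sigma)V\operatorname{diag}(\operatorname{sign}e(t))$. Its singular values lie in $[\alpha_m,\alpha_m\|V\|/\sigma]$, so $\beta=\delta_0\|V\|/\|\theta\|_\infty$ is always a valid choice. Lemma 2 with $\alpha=\alpha_m$ also recovers the geometric decrease of $R$ within each exploration phase stated in [1].

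## VI. EXAMPLES

**Example 1 (Claim (S) is false).** Take any $V$, $d=0$, $x(0)=\mathbf 1$ and $\theta_ju_j(t)=r(t)$ for all $j$. Then $x(t)=\prod_{s<t}(1-r(s))\,\mathbf 1$, so the first inequality in (4) is an equality.

- For $r(t)=2^{-t-2}$, the rates sum to $\frac12$, so $x_j(t)\ge\frac12$ for all $t$.
- For $r(t)=1/(t+2)$, we get $x(t)=\mathbf 1/(t+1)$, which converges but not exponentially.

**Example 2 (With summable rates, a cycle can last forever).** Let $\sum_tr(t)<\infty$, as is the case for $r(t)=ab^t$. Let $x_j(0)>d$ for all $j$, and use either test. By (2), all $e_j(t)$ stay positive.

Suppose that every cycle ends. By Theorem 2(b), each step from time $t_{m_\star}$ on is an exploitation step, so it multiplies $\min_je_j$ by at least $1-r(t)$. Since $\prod_t(1-r(t))>0$, this minimum stays above a positive constant. That contradicts $g(e(t_m))\to0$.

Hence some cycle never ends, and the state does not converge to $\mathbf d$. In particular, the printed algorithm misses the target whenever all agents start above it, whatever its parameters. The divergence condition in Theorem 2(a) is therefore necessary for all cycles to end from all initial states.

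**Example 3 (With the printed test, the clock can stop).** Let $n\ge2$ and $x_1(0)=d\ne x_2(0)$. Both loop conditions fail in every cycle, so $t_m=0$ and $x(t_m)=x(0)\ne\mathbf d$ for all $m$. This refutes (C) for every choice of $V$ and of the rates. The condition $t_m\to\infty$ in (ii) cannot be dropped.

**Example 4 (Positivity cannot be dropped from (ii)).** Run the printed algorithm with

$$V=\begin{pmatrix}1&0&0\\0&1&0\\ \frac14&\frac14&\frac12\end{pmatrix},\qquad\theta=\mathbf 1,\qquad d=\tfrac12,\qquad x(0)=(1,0,1)^\top.$$

By induction, agents 1 and 2 receive equal inputs, $e_1(t)=-e_2(t)>0$, and $0<e_3(t)\le2^{-t-1}$. The last bound makes every cycle end. No coordinate of $e$ vanishes, so $t_m\to\infty$ by Remark 1. From time $t_{m_\star}$ on, each step multiplies $e_1$ by $1-ab^t$. Thus $e_1$ has a positive limit, and (C) fails.

## VII. CONCLUSIONS

The convergence claims of [1] need additional hypotheses. Once these are supplied, the main claim follows from two one-step bounds and the algorithm's own exit test. For an invertible mixing matrix, a valid susceptibility bound and the stated gain condition, two changes make the algorithm converge from every initial state: use the norm test, and use rates with a divergent sum. For a positive mixing matrix, Theorem 1 shows that no fixed input sequence of finite cost with $0\le\theta_ju_j<1$ converges from every initial state. The finite-horizon error bound of [1], which relies only on (4), is unaffected.
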